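# Diversity of Exposure as Maximum Coverage: A Short Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social-media platform can widen the range of opinions that its users encounter by recommending a few articles and letting them spread. Matakos, Aslay, Galbrun, and Gionis modeled this task and proposed the sampling algorithm TDEM. Their main theorem says that TDEM finds a $(\frac12-\epsilon)$-approximate solution with high probability. We give a short, self-contained proof, for the same algorithm and with the same constants.

The proof rests on two observations. First, the diversity score of a user is the probability that a random interval contains a leaning the user has seen, so the objective is a coverage function. Second, one concentration inequality, valid for all sample sizes at once, justifies both phases of the algorithm. This also closes a gap in the original analysis, caused by the random sample size.

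## 1 Introduction

Much of the news that people read reaches them through their contacts on social media, and these contacts tend to agree with them. A platform that wants to counter this effect has to decide which articles to show to which users, knowing that the recipients may pass them on.

Matakos et al. [1] formalized this decision as *diversity exposure maximization*. Their algorithm TDEM draws random *reverse co-exposure sets* (RC-sets), uses them to estimate how large a sample it needs, and then runs a greedy algorithm on the sample.

Their analysis (Theorems 2–4 of [1]) goes through eight lemmas and two corollaries. Submodularity is checked by cases on the order of the leanings, and the constraints are identified as a truncated partition matroid. Three separate tail estimates are then derived from a martingale inequality: two for the stopping test and one for the final sample.

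In this paper we obtain the guarantee from three short lemmas, all proved from first principles. In particular:

- We show that the objective is a coverage function. The greedy bound then follows by pairing up two solutions, with no case analysis of the score and no matroid theory.
- We replace the three tail estimates by a single event. On this event, the stopping test and the approximation ratio each take one line of algebra.
- Since the event covers every sample size, the argument applies to the random size that TDEM chooses. The failure probability is paid only once for the whole algorithm.

Theorem 3 of [1] also claims a linear running time for the greedy phase. We prove a linear bound after a small change to the samples, which preserves all the guarantees and sample-size formulas. For unchanged samples our time bound is weaker than the one claimed (Section 5.4). The approximation and sample-size guarantees need no change to the algorithm.

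## 2 Related work

**Diversity of exposure.** We follow the extended version of [1], including its numbering, and we know of no other proof of its guarantee. Its score is one minus a sum of squared proportions. Reading such an expression as the probability that two random draws fall in different classes is classical: it is the Gini–Simpson index [2], which Ellerman calls logical entropy [3]. Our use of this reading turns the problem into weighted maximum coverage, a correspondence that the proof of Theorem 3 in [1] considers and sets aside.

**Influence maximization.** Possible worlds for independent cascades are due to Kempe et al. [4], and reverse sampling to Borgs et al. [5]. The sampling phase of TDEM is modeled on the IMM algorithm of Tang et al. [6]. Chen [7] observed that the analysis of IMM applies a fixed-size bound to a sample of random size. He repaired it by either redrawing or enlarging the sample, and asked whether the algorithm could be left unchanged. The same step occurs in [1], where Lemma 8 is combined with Theorem 4. We show that TDEM needs neither repair. The recent algorithm of Zhang [8] avoids the issue by choosing the sample size from independent data.

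**Greedy algorithms and concentration.** Our Lemma 2 specializes the theorem of Fisher et al. [9] on greedy maximization over a matroid, and uses the usual exchange argument. Our Lemma 3 is a known type of line-crossing inequality, going back to Ville [10] and surveyed by Howard et al. [11]. We prove it by the induction traditionally used for Lundberg's ruin inequality. Our contribution is the reduction to coverage, and the observation that a single line controls all of TDEM.

## 3 Problem definition

**Notation.** We are given a directed graph $G=(V,E)$ with $n$ users, a set $H$ of $h$ items, and a leaning function $\ell:V\cup H\to[-1,1]$. Each edge $(u,v)$ has a propagation probability $p^i_{uv}$ for each item $i$. An *assignment* is a subset $A$ of $\mathcal E=V\times H$.

**Cascade model.** A pair $(u,i)\in A$ exposes user $u$ to item $i$. A user $u$ who becomes exposed to $i$ makes one attempt to pass it along each edge $(u,v)$. The attempt succeeds with probability $p^i_{uv}$, independently of all other attempts. We write $I_v(A)$ for the random set of items to which $v$ is eventually exposed.

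**Quantifying diversity of exposure.** For $I\subseteq H$, the points $\ell(v)$ and $\ell(i)$, $i\in I$, cut $[-1,1]$ into *gaps*, of lengths $d_1,\dots,d_r$. Define
$$
f_v(I)=1-\frac14\sum_{j=1}^r d_j^2\in[0,1],
\qquad
\sigma(A)=\mathbb E\Big[\sum_{v\in V}f_v(I_v(A))\Big].
$$

**Constraints on assignments.** We are also given positive integers $k$ and $k_u$, $u\in V$. An assignment is *feasible* if it has at most $k$ pairs in total and at most $k_u$ pairs of each user $u$. It is *full* if it is feasible and has exactly $k$ pairs. There are at most $N=\binom{nh}{k}$ full assignments.

**Problem 1 (Diversity Exposure Maximization [1]).** Find a feasible assignment that maximizes $\sigma$. The maximum is denoted by $\mathrm{OPT}$.

**Assumptions.** As in [1], the algorithms select $k$ pairs, so we take $k\le\sum_u\min\{k_u,h\}$. A larger $k$ can be lowered to this value without changing the problem. Every feasible assignment then extends to a full one.

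TDEM starts from a number $\mathrm{LB}_0\in(0,\mathrm{OPT}]$. Any positive value $f_v(\{i\})$ will do, since it is at most $\sigma(\{(v,i)\})$. The choice in [1] is the minimum over all $v$ and $i$, tacitly assumed positive. If all these values vanish, then every leaning is $\pm1$ and $\sigma$ is identically zero. We exclude this trivial case.

## 4 Theoretical analysis

### 4.1 Possible-world semantics

Decide the outcome of every attempt in advance, and call the result a *possible world* $g$. Let $R_{v,g}$ consist of the pairs $(u,i)$ for which some path from $u$ to $v$, possibly of length zero, uses only successful attempts for item $i$. In the world $g$, user $v$ is exposed to exactly the items that occur in $A\cap R_{v,g}$. Let $w_{v,g}(A)$ be the value of $f_v$ on this set of items. For a uniformly random user $v$, independent of $g$, the definition of $\sigma$ becomes
$$
\sigma(A)=n\,\mathbb E_{v,g}\big[w_{v,g}(A)\big]. \tag{1}
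$$

### 4.2 Coverage and approximation

**Definition 1 (Coverage function).** A function $\varphi:2^{\mathcal E}\to\mathbb R$ is a *coverage function* if there are a finite measure $\nu$ and measurable sets $C_0$ and $C_e$, $e\in\mathcal E$, such that
$$
\varphi(A)=\nu(C(A)),\qquad\text{where}\quad C(A)=C_0\cup\bigcup_{e\in A}C_e .
$$

Coverage functions are nonnegative and monotone. They are closed under finite nonnegative linear combinations, by taking the disjoint union of the measure spaces.

**Lemma 1.** *Every $w_{v,g}$ is a coverage function, and hence so is $\sigma$.*

*Proof.* Let $J$ be the interval between two independent uniform points of $[-1,1]$. Up to a null event, $J$ avoids all the cut points exactly when both of its ends fall in the same gap. This has probability $\sum_j(d_j/2)^2$, so
$$
w_{v,g}(A)=\Pr_J\big[\ell(v)\in J,\ \text{ or }\ \ell(i)\in J\text{ for some }(u,i)\in A\cap R_{v,g}\big]. \tag{2}
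$$
This is the measure of a union of one fixed event and one event for each pair of $A$, the latter being empty for pairs outside $R_{v,g}$. The claim for $\sigma$ follows from (1). ∎

In particular, $\sigma$ is monotone, so we can fix an optimal assignment $A^*$ that is full.

> **Algorithm 1: Greedy($\varphi$).** Start with $A=\emptyset$. Repeat $k$ times: among the pairs $e\notin A$ with $A\cup\{e\}$ feasible, add one that maximizes $\varphi(A\cup\{e\})$. Return $A$.

**Lemma 2.** *If $\varphi$ is a coverage function and $A=\mathrm{Greedy}(\varphi)$, then $\varphi(B)\le2\varphi(A)$ for every feasible $B$.*

*Proof.* Let $a_1,\dots,a_k$ be the successive choices, and let $A_j=\{a_1,\dots,a_j\}$. We match the pairs $b\in B$ to distinct pairs $a_{j(b)}$. First, for each user, match as many of that user's pairs in $B$ as possible to the same user's pairs in $A$. Then match the rest of $B$ arbitrarily, using $|B|\le k$.

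Just before step $j(b)$, the user $u$ of $b$ holds fewer than $k_u$ pairs. Indeed, either $u$ receives a pair in that step, or $b$ was left over and $u$ has fewer pairs in $A$ than in $B$. Thus $A_{j(b)-1}\cup\{b\}$ is feasible, and the gain of $b$ in that step is at most the gain of $a_{j(b)}$. Therefore
$$
\varphi(B)-\varphi(A)\le\sum_{b\in B}\nu\big(C_b\setminus C(A_{j(b)-1})\big)
\le\sum_{j=1}^k\big(\varphi(A_j)-\varphi(A_{j-1})\big)\le\varphi(A),
$$
where the first inequality holds because the sets in the first sum cover $C(B)\setminus C(A)$. ∎

**Corollary 1.** *Let $\varphi$ be a coverage function that differs from $\sigma$ by at most $\Delta$ on every full assignment. Then $A=\mathrm{Greedy}(\varphi)$ satisfies $\sigma(A)\ge\frac12\mathrm{OPT}-\frac32\Delta$.*

*Proof.* We have $\sigma(A)\ge\varphi(A)-\Delta\ge\frac12\varphi(A^*)-\Delta\ge\frac12(\mathrm{OPT}-\Delta)-\Delta$. ∎

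Taking $\varphi=\sigma$ shows that the exact greedy algorithm is a $\frac12$-approximation, which is Theorem 2 of [1].

## 5 Scalable approximation algorithms

### 5.1 Reverse co-exposure sets

A random RC-set is the set $R_{v,g}$, stored with its target $v$, for $v$ and $g$ distributed as in (1). We fix an infinite sequence of independent RC-sets, of which the algorithm reads an initial segment. Let $w_1,w_2,\dots$ be the corresponding functions $w_{v,g}$, and put
$$
\sigma_t(A)=\frac nt\sum_{j=1}^t w_j(A).
$$
By Lemma 1, each $\sigma_t$ is a coverage function. The procedure RC-Greedy of [1] is $\mathrm{Greedy}(\sigma_t)$.

### 5.2 The two-phase algorithm

Fix $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. In [1], $\delta$ is written as $n^{-\ell}$ for a confidence parameter $\ell$. The sample sizes of [1] are determined by
$$
\lambda'=\Big(2+\frac{2\epsilon}3\Big)\frac{n}{\epsilon^2}\ln\frac{N\log_2n}{\delta},
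\qquad
\lambda=\Big(8+\frac{4\epsilon}3\Big)\frac{n}{\epsilon^2}\ln\frac{2N}{\delta}.
$$

> **Algorithm 2: TDEM [1].**
>
> 1. Set $\mathrm{LB}=\mathrm{LB}_0$.
> 2. For $x=n/2,\,n/4,\dots$, as long as $x\ge2$:
>    - Extend the sample until its size $t$ is at least $\lambda'/x$, and let $A=\mathrm{Greedy}(\sigma_t)$.
>    - If $\sigma_t(A)\ge(1+\epsilon)x$, set $\mathrm{LB}=\sigma_t(A)/(1+\epsilon)$ and leave the loop.
> 3. Extend the same sample until its size $\theta$ is at least $\lambda/\mathrm{LB}$.
> 4. Return $\tilde A=\mathrm{Greedy}(\sigma_\theta)$.

The main theorem is the following.

**Theorem 1.** *With probability at least $1-\delta$, the sample size and the output of TDEM satisfy both*
$$
\theta\ge\frac{\lambda}{\mathrm{OPT}}
\qquad\text{and}\qquad
\sigma(\tilde A)\ge\Big(\frac12-\epsilon\Big)\mathrm{OPT}.
$$

### 5.3 One bound for all sample sizes

The proof needs one probabilistic fact.

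**Lemma 3.** *Let $X_1,X_2,\dots$ be i.i.d. random variables in $[0,1]$ with mean $\mu$, and let $\epsilon,L>0$. With probability at least $1-2e^{-L}$,*
$$
\Big|\sum_{j=1}^t(X_j-\mu)\Big|<\frac{\epsilon\mu t}{2}+\Big(\frac1\epsilon+\frac13\Big)L
\qquad\text{for all }t\ge1 .
$$

*Proof.* Let $s=(1/\epsilon+1/3)^{-1}<3$ and $z\in\{s,-s\}$. Convexity gives $e^{zX_j}\le1+(e^z-1)X_j$. Together with $r!\ge2\cdot3^{r-2}$ for $r\ge2$, this yields
$$
\ln\mathbb E\,e^{z(X_j-\mu)}\le\mu(e^z-1-z)\le\frac{\mu s^2}{2(1-s/3)}=\frac{s\epsilon\mu}2 .
$$
So the variables $Y_j=z(X_j-\mu)-s\epsilon\mu/2$ satisfy $\mathbb E\,e^{Y_j}\le1$.

Let $q_T(a)$ be the probability that $Y_1+\dots+Y_t\ge a$ for some $0\le t\le T$. We claim that $q_T(a)\le e^{-a}$ for all real $a$. This is trivial if $a\le0$ or $T=0$. Otherwise, conditioning on $Y_1$ and using induction on $T$,
$$
q_T(a)=\mathbb E\,q_{T-1}(a-Y_1)\le e^{-a}\,\mathbb E\,e^{Y_1}\le e^{-a}.
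$$
Take $a=L$ and let $T\to\infty$. With probability at least $1-2e^{-L}$, all partial sums of the $Y_j$ stay below $L$ for both signs of $z$. Dividing by $s$ gives the lemma. ∎

*Proof of Theorem 1.* Let $L=\ln(2N/\delta)$ and $\Lambda=(2+2\epsilon/3)\,nL/\epsilon^2$. Then $\lambda\ge3\Lambda$, because $\epsilon<1$. The loop runs only if $n\ge4$, and in that case $\lambda'\ge\Lambda$.

For each full assignment $A$, apply Lemma 3 to $X_j=w_j(A)$, whose mean is $\sigma(A)/n\le\mathrm{OPT}/n$ by (1). With probability at least $1-2Ne^{-L}=1-\delta$,
$$
|\sigma_t(A)-\sigma(A)|<\frac\epsilon2\Big(\mathrm{OPT}+\frac\Lambda t\Big)
\qquad\text{for all full $A$ and all $t\ge1$.} \tag{3}
$$
Assume that (3) holds. The rest of the argument is deterministic.

Suppose that the test in step 2 succeeds, with values $x$, $t$, and $A$. Then $\Lambda/t\le x\le\mathrm{LB}$, so (3) gives
$$
(1+\epsilon)\,\mathrm{LB}=\sigma_t(A)<\mathrm{OPT}+\frac\epsilon2(\mathrm{OPT}+\mathrm{LB}),
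$$
which rearranges to $\mathrm{LB}<\mathrm{OPT}$. If the test never succeeds, then $\mathrm{LB}=\mathrm{LB}_0\le\mathrm{OPT}$. In both cases $\theta\ge\lambda/\mathrm{OPT}$.

It follows that $\Lambda/\theta\le\mathrm{OPT}/3$. By (3), $\sigma_\theta$ is within $\Delta=\frac{2\epsilon}3\mathrm{OPT}$ of $\sigma$ on every full assignment. Corollary 1 now gives $\sigma(\tilde A)\ge(\frac12-\epsilon)\mathrm{OPT}$. ∎

The first conclusion of Theorem 1 is Theorem 4 of [1]. Theorem 3 of [1] states the second conclusion conditionally, for any sample that estimates each assignment of size at most $k$ within $\frac\epsilon2\mathrm{OPT}$ with probability at least $1-\delta/N$. That form also follows: take a union bound over the full assignments and apply Corollary 1 with $\Delta=\frac\epsilon2\mathrm{OPT}$.

### 5.4 Running time

Let $M$ be the total size of the RC-sets in the sample. Theorem 3 of [1] claims time $O(M)$ for RC-Greedy. The argument given there ends with an extra logarithmic factor, and it does not count repeated changes in the gain of a pair on the same RC-set.

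For unchanged samples we prove only the bound $O(\min\{k,h\}M+knh)$. To obtain it, store with each occurrence of a pair $(u,i)$ the current gap $[a,b]$ around $\ell(i)$ in that RC-set. The gain of the pair on that set is $\frac12(\ell(i)-a)(b-\ell(i))$. When an RC-set receives a new item, one scan of the set updates its stored gaps and the total gains. This happens at most $\min\{k,h\}$ times per set, and each of the $k$ maxima is found in time $O(nh)$.

Linear time is obtained by sampling the interval in (2) as well. Draw an independent $J$ with each RC-set, and keep only the *thinned* set
$$
R'=\{(u,i)\in R_{v,g}:\ell(i)\in J\}.
$$
Give an assignment $A$ weight $1$ on this sample if $\ell(v)\in J$ or $A\cap R'\ne\emptyset$, and weight $0$ otherwise.

**Theorem 2.** *Theorem 1 holds for TDEM on thinned RC-sets, with the same $\lambda$ and $\lambda'$. On such sets, Greedy runs in time $O(M)$, plus $O(1)$ bookkeeping for each pair of $\mathcal E$.*

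*Proof.* The proof of Theorem 1 uses only that the $w_j$ are i.i.d. coverage functions with values in $[0,1]$ and mean $\sigma/n$. The new weights are coverage functions on a one-point space, and they have this mean by (1) and (2).

For the time bound we use the standard bucket implementation of greedy coverage (see, e.g., [8, Lemma 3.5]). Samples with $\ell(v)\in J$ count as covered from the start. Keep the pairs in doubly linked buckets, indexed by the number of uncovered thinned sets that contain them.

Repeatedly remove a pair from the highest nonempty bucket. If its user $u$ already holds $k_u$ pairs, discard it, since it can never be added. Otherwise select it, and for each set that it newly covers, move the remaining pairs of that set down one bucket. Each pair is removed at most once, and each set is scanned at most once. The index of the highest nonempty bucket starts at no more than $M$ and never increases. ∎

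## 6 Conclusions

We have derived the guarantee of TDEM from a coverage identity, a matching between two assignments, and one concentration bound.

The shape of the score entered the approximation proof only through Lemma 1, so Theorem 1 holds for any coverage score with values in $[0,1]$. One example is half the range of leanings seen by a user, which up to scaling is the score in the preliminary version of [1]. This range is the length of the union of the intervals joining $\ell(v)$ to the leanings $\ell(i)$. We leave open whether the greedy phase can run in near-linear time on RC-sets that are not thinned.
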